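# Growing Linear Consensus Networks with One Link Sequence: Spectral Guarantees That Are Optimal up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the growth of a connected weighted consensus network on $n$ nodes by $k$ links of a prescribed weight, placed between arbitrary pairs of nodes. The known fundamental limit for this problem can be too optimistic by a factor of order $n$. We give an explicit spectral profile that describes what can be achieved. Every network has a single sequence of links, computable in randomized polynomial time, whose first $k$ members attain this profile up to a universal scaling constant. This holds simultaneously for all $k\le n-2$ and all systemic performance measures that are Schur-convex in the reciprocal Laplacian eigenvalues. These include the inverse algebraic connectivity, the $\mathcal H_p$-norms with $p\ge2$, the spectral zeta functions and the $\gamma$-entropy. Conversely, for every spectrum and every $k\le n/2$, some weighted network with exactly that spectrum admits no $k$ links that beat the profile by more than a universal scaling constant. The sequence comes from an ordering of the states of any finite reversible Markov chain that controls the hitting time of every prefix.

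## I. Introduction

A large dynamical network with weak couplings converges slowly and amplifies noise [2]. A natural remedy is to install a few additional feedback links. The designer then needs to know how much $k$ links will accomplish, and whether links installed today remain useful when the budget or the objective changes.

Siami and Motee [1] posed the growth problem for a whole class of objectives, the systemic performance measures $\Phi(\lambda_2,\dots,\lambda_n)$. They proved that $k$ links cannot do better than
$$\Phi(\lambda_{k+2},\dots,\lambda_n,\infty,\dots,\infty).\tag{1}$$
They proposed to choose $k$ from this a priori limit, which their simulations nearly attained. Their achievability bound, however, retains the smallest eigenvalues $\lambda_2,\dots,\lambda_{n-k}$. It leaves open what improvement the spectrum guarantees.

Most other work treats one measure and one budget. Maximizing $\lambda_2$ was studied in [3] and is NP-hard [4]. Improving on [5], Yalamanchili and Bhaskara [6] reach a constant fraction of the optimal $\lambda_2$ with $O(k)$ links. In [7] they approximate the average effective resistance, with an additive error, using $(2+\epsilon)k$ links. These results compare with the optimum of the given network but exceed the budget, so they neither imply ours nor follow from them. On cycles, the limit (1) for $\lambda_2$ is asymptotically attained for fixed $k$ [8]. Spectral guarantees also appear in column subset selection, which has been applied to inverse Laplacians in [7], [9]. For general matrices, exactly $k$ columns can lose a factor $k+1$ [10], which oversampling removes [11].

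The first main contribution of this paper is a growth sequence for all budgets and measures at once. Let $w$ be the link weight, let $\mu_j=1/\lambda_{j+1}$, and set
$$T_k=\frac nw+\sum_{j>k}\mu_j,\qquad t_k=\min_{0\le r\le k}\frac{T_r}{k+1-r}.$$
Form a profile by capping each $\mu_j$ at $t_k$ and cutting off the list when its sum reaches $T_k$. Theorem 2 gives one sequence of links such that, for every $k\le n-2$, the reciprocal eigenvalues after $k$ links are weakly majorized by a constant multiple of this profile. In particular, the algebraic connectivity is at least a constant times $\max\{\lambda_2,1/t_k\}$.

The second main contribution is a matching limit for every individual spectrum, when $k\le n/2$ or the links are heavy enough (Theorems 4 and 5). In that range, no guarantee based on the spectrum can improve on the profile by more than a constant, even if the budget and the measure are known in advance. On vertex-transitive networks, the profile also bounds the network's own optimum, up to a constant factor in the budget (Theorem 6).

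Our proofs borrow several ideas. Determinantal sampling from leading eigenvectors was used for column selection in [12]. The averaged hitting-time bound in Lemma 3 is in essence due to Avena and Gaudillière [13], and its iteration resembles the recursive covering of [14]. Nesting solutions across geometric scales is familiar from incremental clustering [15], [16]. The extremal networks use Soules bases [17]. The main difficulty is to nest the solutions without any slack in the budget and without losing a constant at each scale.

## II. Preliminaries and Definitions

### A. Mathematical Background

Let $\mathfrak L_n$ be the set of Laplacians of connected, undirected, positively weighted graphs on a set $\mathcal V$ of $n$ nodes. For $L\in\mathfrak L_n$ with eigenvalues $0<\lambda_2\le\dots\le\lambda_n$, put $\mu_j(L)=1/\lambda_{j+1}$ for $1\le j\le n-1$. By the Courant–Fischer theorem, if $f^{\rm T}Lf\le\theta\|f\|^2$ on a subspace of dimension $j+1$, then $\mu_j(L)\ge1/\theta$. If $\hat L$ is the Laplacian of $k$ links, then interlacing gives
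$$\mu_{j+k}(L)\le\mu_j(L+\hat L)\le\mu_j(L),\tag{2}$$
where $\mu_j=0$ for $j\ge n$.

We write $x\prec_w y$ if, for every $\ell$, the sum of the $\ell$ largest entries of $x$ is at most that of $y$. We use two standard facts about a nondecreasing symmetric function $\Psi$ [18, Sec. 3.A].

- If $\Psi$ is Schur-convex and $x\prec_w y$, then $\Psi(x)\le\Psi(y)$.
- If $\Psi$ is Schur-concave and, for every $\ell$, the sum of the $\ell$ smallest entries of $x$ is at most that of $y$, then $\Psi(x)\le\Psi(y)$.

### B. Noisy Linear Consensus Networks

The network has dynamics $\dot x=-Lx+\xi$ and output $y=(I-\frac1n\mathbb 1\mathbb 1^{\rm T})x$, where $\xi$ is unit white noise. Its steady-state output covariance is $\frac12L^\dagger$. The numbers $\mu_j/2$ are therefore the variances of the disagreement modes.

### C. Grounded and Reduced Networks

Our construction needs node masses $\omega\in\mathbb R_{++}^{\mathcal V}$. Put $\Omega=\operatorname{diag}(\omega)$. For the pair $(L,\omega)$, the numbers $\mu_1\ge\dots\ge\mu_{n-1}$ are the reciprocals of the nonzero eigenvalues of $\Omega^{-1/2}L\Omega^{-1/2}$.

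For a nonempty $S\subseteq\mathcal V$, let $G_S$ be the inverse of the principal submatrix of $L$ on $\mathcal V\setminus S$, padded with zeros. Define
$$h_S=G_S\omega,\qquad \operatorname{hit}(S)=\max_v h_S(v),\qquad \operatorname{var}(S)=\operatorname{Tr}(\Omega G_S).$$
The entry $h_S(v)$ is the mean time for the Markov chain with generator $-\Omega^{-1}L$ to reach $S$ from $v$. The entries of $G_S$ decrease as $S$ grows and satisfy $0\le G_S(u,v)\le G_S(v,v)$. Consequently,
$$\|\Omega^{1/2}G_S\Omega^{1/2}\|\le\operatorname{hit}(S)\le\operatorname{var}(S)\le(n-|S|)\operatorname{hit}(S).\tag{3}$$

Let $H\in\mathbb R^{\mathcal V\times S}$ be the matrix of harmonic extension from $S$. Its rows are probability vectors. The *reduced network* on $S$ has masses $\bar\omega=H^{\rm T}\omega$ and Laplacian $\bar L=H^{\rm T}LH$, the Kron reduction of $L$ [19]. Bars mark quantities of the reduced network. For nonempty $R\subseteq S$, block inversion gives
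$$G_R=G_S+H\bar G_RH^{\rm T}.\tag{4}$$

**Lemma 1.** For nonempty $R\subseteq S$ and $1\le j<|S|$,
$$\operatorname{hit}(R)\le\operatorname{hit}(S)+\overline{\operatorname{hit}}(R),\qquad \operatorname{var}(R)\le\operatorname{var}(S)+\overline{\operatorname{var}}(R),\qquad \bar\mu_j\le\mu_j+2\operatorname{hit}(S).$$

*Proof.* By (4), $h_R=h_S+H\bar h_R$, which gives the first bound. Jensen's inequality gives $H^{\rm T}\Omega H\preceq\bar\Omega$, so the second also follows from (4).

For the third, let $f=Hg$ and $u=H(g^2)-f^2$, with entrywise squares. Then $u$ vanishes on $S$. Since $f$ is harmonic at every $v\notin S$,
$$(Lu)_v=\Gamma_v:=\sum_{v'\ne v}|L_{vv'}|(f_{v'}-f_v)^2.$$
Hence $u=G_S\Gamma$, and
$$g^{\rm T}\bar\Omega g-f^{\rm T}\Omega f=\omega^{\rm T}u=h_S^{\rm T}\Gamma\le2\operatorname{hit}(S)\,f^{\rm T}Lf.$$
Take a $(j+1)$-dimensional space on which $g^{\rm T}\bar\Omega g\ge\bar\mu_j\,g^{\rm T}\bar Lg$. On its image under the injective map $H$, we have $f^{\rm T}\Omega f\ge(\bar\mu_j-2\operatorname{hit}(S))f^{\rm T}Lf$. The Courant–Fischer theorem finishes the proof. ∎

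## III. Systemic Performance Measures

Following [1], a systemic performance measure has the form $\rho(L)=\Phi(\lambda_2,\dots,\lambda_n)$, where $\Phi$ is symmetric, convex and nonincreasing. Its *companion* is the nondecreasing function
$$\Psi(\mu)=\Phi(1/\mu_1,\dots,1/\mu_{n-1}).$$
At a vector with zero entries, we define $\Psi$ as its infimum over the positive vectors that dominate that vector. Table I classifies the six measures tabulated in [1]. The Appendix verifies the entries.

**Table I. Systemic measures and their companions.**

| Measure | Companion | Type |
|---|---|---|
| Zeta function $\zeta_q$, $q\ge1$ | $(\sum\mu_j^q)^{1/q}$ | Schur-convex |
| Hankel norm | $\frac12\max\mu_j$ | Schur-convex |
| $\mathcal H_p$-norm, $p\ge2$ | $\alpha_p(\sum\mu_j^{p-1})^{1/p}$ | Schur-convex |
| $\gamma$-entropy | $\sum\mu_j/(1+\sqrt{1-\mu_j^2/\gamma^2})$ | Schur-convex |
| Transient covariance at time $\tau$ | $\frac12\sum\mu_j(1-e^{-2\tau/\mu_j})$ | Schur-concave |
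| Uncertainty volume | $\sum\log(\mu_j/2)$ | Schur-concave |

## IV. Growing a Linear Consensus Network

Fix a weight $w>0$. Every pair of nodes is a candidate link of weight $w$, including pairs that are already coupled. Let $r_k^*(L)$ be the minimum of $\rho(L+\hat L)$ over the Laplacians $\hat L$ of $k$ distinct candidates. The best guarantee that can be computed from the spectrum is
$$R_k=\sup\{r_k^*(L'):L'\in\mathfrak L_n\text{ has nonzero eigenvalues }\lambda_2,\dots,\lambda_n\}.$$

**Definition 1.** For an offset $b\ge0$ and $0\le k\le n-2$, let
$$T_k=b+\sum_{j>k}\mu_j,\qquad t_k=\min_{0\le r\le k}\frac{T_r}{k+1-r}.$$
The *profile* $\pi^k\in\mathbb R_+^{n-1}$ is the nonincreasing vector with partial sums
$$\sum_{j\le\ell}\pi^k_j=\min\Big\{T_k,\ \sum_{j\le\ell}\min\{\mu_j,t_k\}\Big\}.$$
We take $b=0$ in Section V and $b=n/w$ elsewhere.

Both $T_k$ and $t_k$ are nonincreasing in $k$. Directly from the definition,
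$$\mu_{k+1}\le t_k\le T_k,\qquad (k+1-r)\,t_k\le T_r\quad(r\le k).\tag{5}$$

**Lemma 2.** For any offset $b$,
$$b+\sum_j\min\{\mu_j,t_k\}=(k+1)t_k,\qquad \sum_{j\le k}(t_k-\mu_j)_+=T_k-t_k.\tag{6}$$
Moreover, $m=\lceil T_k/t_k\rceil$ satisfies $m\le k+1$ and $T_{k+1-m}\le2T_k$.

*Proof.* The left side of the first identity is $\min_r(rt_k+T_r)$. This minimum is attained at $r_0=|\{j:\mu_j>t_k\}|$, and $r_0\le k$ by (5). By the definition of $t_k$, it equals $(k+1)t_k$. The second identity is a rearrangement.

We also obtain $k+1-r_0=T_{r_0}/t_k\ge T_k/t_k$, so $k+1-m\ge r_0$. Therefore $T_{k+1-m}\le T_k+(m-1)t_k\le2T_k$. ∎

## V. One Node Ordering for All Budgets

In this section, $(L,\omega)$ is any network with masses, and $b=0$. Given an ordering $v_0,\dots,v_{n-1}$ of the nodes, we write $S_j=\{v_0,\dots,v_j\}$.

### A. An Ordering for One Scale

**Lemma 3.** For every nonempty $S$, the remaining nodes can be ordered so that, for each $e\ge0$, adjoining the first $e$ of them gives a set $S'$ with
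$$\operatorname{hit}(S')\le\frac{576\operatorname{var}(S)}{e+1}.$$

*Proof.* We first control the hitting time on average. Fix $\theta>0$ and a nonempty $R\ne\mathcal V$. Put $U=\mathcal V\setminus R$ and $q=\operatorname{var}(R)$. The expansion
$$\det(L+\theta\Omega)_{UU}=\sum_{W\subseteq U}\det L_{U\setminus W,U\setminus W}\prod_{v\in W}\theta\omega_v$$
defines a random set $W$ with probabilities proportional to its terms. Differentiating with respect to the entries of $L$ and with respect to $\theta$ gives
$$\mathbb E\,(G_{R\cup W})_{UU}=Y:=\big((L+\theta\Omega)_{UU}\big)^{-1},\qquad \mathbb E|W|=\theta\operatorname{Tr}(\Omega_{UU}Y)\le\theta q.$$
The matrix $Y$ is entrywise nonnegative and $Y^{-1}\mathbb 1\ge\theta\omega_U$. Hence $\mathbb E\,h_{R\cup W}(v)\le1/\theta$ for every $v$.

Let $a_v=\omega_vG_R(v,v)$, so that $\sum a_v=q$. By Markov's inequality, with probability at least $1/3$,
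$$|W|\le3\theta q\quad\text{and}\quad\sum_va_vh_{R\cup W}(v)\le3q/\theta.$$
For such a $W$, let $R^+=\{v:h_{R\cup W}(v)\le12/\theta\}$. This set contains $R$, and
$$\operatorname{var}(R^+)\le\sum_{v\notin R^+}a_v\le q/4.$$

We next pass to the worst starting node. Assume $S\ne\mathcal V$, fix an integer $m\ge1$, and put $q_0=\operatorname{var}(S)$. Starting from $R_0=S$, apply the step above with $\theta_i=2^im/(6q_0)$ to obtain $W_i$ and $R_{i+1}=R_i^+$. Then
$$\operatorname{var}(R_i)\le4^{-i}q_0,\qquad |W_i|\le m2^{-i-1}.$$
Once $2^i\ge m$, (3) gives $\operatorname{hit}(R_i)\le12/\theta_i$. The process therefore reaches $\mathcal V$ in $O(1+\log m)$ steps.

Adjoin to $S$ only the sets $W_i$, which contain fewer than $m$ nodes in total. From any node of $R_{i+1}$, the chain reaches $R_i\cup W_i$ in mean time at most $12/\theta_i$. By the strong Markov property,
$$\operatorname{hit}\Big(S\cup\bigcup_iW_i\Big)\le\sum_i\frac{12}{\theta_i}\le\frac{144q_0}{m}.$$

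Finally, run this construction from $S$ for $m=2,4,8,\dots$ up to $n$. List the resulting nodes in that order without repetition, and then list the unused nodes. Given $e$, take the largest $i$ with $2^{i+1}-2\le e$. Then $e+1\le4\cdot2^i$. If $i\ge1$, the first $e$ nodes include those found for $m=2^i$, and the bound follows. If $i=0$, it follows from (3). ∎

**Lemma 4.** Let $C_0=3456$. For each $0\le k\le n-2$, there is an ordering such that, for all $j\ge k$,
$$\operatorname{var}(S_j)\le6T_k,\qquad \operatorname{hit}(S_j)\le C_0\min\Big\{t_k,\frac{T_k}{j-k+1}\Big\}.$$

*Proof.* Take $m$ from Lemma 2 and put $r=k+1-m$. Let the columns of $E$ be orthonormal eigenvectors for the $r+1$ smallest eigenvalues of $\Omega^{-1/2}L\Omega^{-1/2}$. Draw a set $S$ of $r+1$ nodes with probability $\det(E_S)^2$, where $E_S$ consists of the rows in $S$.

For each set $Q$ of $r+2$ nodes, define a vector $a^Q$ by $x^{\rm T}a^Q=\det[E\ \ x]_Q$. It is supported on $Q$, is orthogonal to the columns of $E$, and satisfies $(a^Q_v)^2=\det(E_{Q\setminus v})^2$ for $v\in Q$. The Cauchy–Binet formula gives
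$$\sum_Qa^Q(a^Q)^{\rm T}=I-EE^{\rm T}.$$
Thus the vectors $y^Q=\Omega^{1/2}a^Q$ are orthogonal to $\mathbb 1$, and $\sum_Q(y^Q)^{\rm T}L^\dagger y^Q=T_r$.

Let $\bar L$ be the Kron reduction onto $Q$. By (4), $G_{Q\setminus v}(v,v)=1/\bar L_{vv}$. Since a Laplacian is at most twice its diagonal in the semidefinite order,
$$(y^Q)^{\rm T}L^\dagger y^Q=\max_{g\in\mathbb R^Q}\big(2g^{\rm T}y^Q-g^{\rm T}\bar Lg\big)\ge\frac12\sum_{v\in Q}\det(E_{Q\setminus v})^2\,\omega_vG_{Q\setminus v}(v,v).$$
Summing over $Q$ gives $\mathbb E\operatorname{var}(S)\le2T_r$. With probability at least $1/3$, we therefore have $\operatorname{var}(S)\le3T_r\le6T_k$.

List such an $S$ first and continue with Lemma 3. The prefix $S_j$ has $e=j-r$ further nodes, and
$$e+1=j-k+m\ge\max\{T_k/t_k,\ j-k+1\}.$$
Both bounds follow. ∎

### B. Nesting the Scales

We build the ordering from its end, by applying Lemma 4 to successively smaller reduced networks. Each reduction can inflate the numbers $\mu_j$, as Lemma 1 shows. To keep these losses from compounding, each stage lets $t_j$ grow by a large factor and then lets $T_j$ grow by a large factor. Set
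$$A=3C_0,\qquad K=4A.$$

**Table II. The ordering algorithm.** The numbers $T_j,t_j$ are always those of the original network.

| Step | Action |
|---|---|
| 1 | Set $p=n-1$ and $S_p=\mathcal V$. |
| 2 | Set $i=\min\{j:t_j\le Kt_{p-1}\}$ and $k=\min\{j:T_j\le KT_i\}$. |
| 3 | Apply Lemma 4, with this $k$, to the reduced network on $S_p$. |
| 4 | Keep its prefixes $S_k\subset\dots\subset S_p$. |
| 5 | If $k=0$, stop. Otherwise set $p=k$ and return to Step 2. |

**Theorem 1.** There is a universal constant $C_1$ such that every connected network with positive masses has an ordering of its nodes with
$$\operatorname{hit}(S_j)\le C_1t_j\quad\text{and}\quad\operatorname{var}(S_j)\le C_1T_j\qquad\text{for all }0\le j\le n-2.$$

*Proof.* In Step 2 we have $k\le i\le p-1$, so the algorithm terminates. We show that each stage starts with
$$\operatorname{hit}(S_p)\le At_{p-1},\qquad\operatorname{var}(S_p)\le AT_{p-1}.\tag{7}$$
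Initially, both left sides are zero.

*The reduced spectrum.* Assume (7). By Lemma 1 and (5), for $r\le p-1$,
$$\bar T_r\le T_r+2A(p-r)t_{p-1}\le3AT_r.\tag{8}$$
In particular, $\bar t_k\le3At_k$.

For $r<k$, there is a better bound. The minimality of $i$ and $k$ gives $t_{i-1}>Kt_{p-1}$ and $T_r>KT_i$. Using (5) twice,
$$(p-r)t_{p-1}\le(p-i)t_{p-1}+\frac{(i-r)t_{i-1}}K\le T_i+\frac{T_r}K\le\frac{2T_r}K.$$
The first inequality of (8) now yields $\bar T_r\le2T_r$ for all $r<k$.

*The invariant.* Suppose $k\ge1$. The last bound gives $\bar T_k\le2T_{k-1}$ and $\bar t_k\le\bar t_{k-1}\le2t_{k-1}$. We also have $t_{p-1}<t_{k-1}/K$ and $T_{p-1}<T_{k-1}/K$. Lemmas 1 and 4 then give
$$\operatorname{hit}(S_k)\le(A/K+2C_0)\,t_{k-1},\qquad\operatorname{var}(S_k)\le(A/K+12)\,T_{k-1}.$$
Both coefficients are less than $A$, so (7) holds at the next stage.

*The prefixes with $k\le j\le i$.* Let $r$ attain the minimum that defines $t_j$. If $r\ge k$, then $T_r\ge T_i\ge T_k/K$, and so $T_k/(j-k+1)\le Kt_j$. If $r<k$, then
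$$\frac1{t_j}=\frac{k+1-r}{T_r}+\frac{j-k}{T_r}\le\frac1{t_k}+\frac{j-k+1}{T_k}.$$
In either case, $\min\{t_k,T_k/(j-k+1)\}\le Kt_j$. Lemma 4 and (8) give
$$\overline{\operatorname{hit}}(S_j)\le A^2Kt_j,\qquad\overline{\operatorname{var}}(S_j)\le18AT_k\le18AKT_j.$$

*The prefixes with $i<j\le p-1$.* By monotonicity,
$$\overline{\operatorname{hit}}(S_j)\le\overline{\operatorname{hit}}(S_i)\le A^2K^2t_{p-1}\le A^2K^2t_j.$$
The reduced network has only $p-j$ nodes outside $S_j$. Hence (3) and (5) give
$$\overline{\operatorname{var}}(S_j)\le A^2K^2(p-j)t_{p-1}\le A^2K^2T_j.$$

Lemma 1 and (7) transfer these bounds to the original network, with $C_1=A+A^2K^2$. ∎

### C. Computational Complexity

The random sets in Lemmas 3 and 4 are determinantal and can be sampled in $O(n^3)$ operations [20]. Here we count real arithmetic operations and charge $O(n^3)$ for a symmetric eigendecomposition. Each sample can be tested and is accepted with probability at least $1/3$. A stage needs $O(\log^2n)$ accepted samples, and there are fewer than $n$ stages. The algorithm always returns a valid ordering, in $O(n^4\log^2n)$ expected operations.

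## VI. Guaranteed Performance Bounds

We return to unit masses and the offset $b=n/w$. Put $C=C_1+1$.

**Theorem 2.** For every $L\in\mathfrak L_n$ and $w>0$, there is an ordering $v_0,\dots,v_{n-1}$ with the following property. Let $L_k$ be the Laplacian obtained by adding the links $\{v_0,v_1\},\dots,\{v_0,v_k\}$, each of weight $w$. Then, for all $1\le k\le n-2$,
$$\mu(L_k)\prec_wC\pi^k,\tag{9}$$
$$\mu_j(L_k)\le\min\{\mu_j,\ Ct_{k+j-1}\}\qquad(1\le j\le n-1-k).\tag{10}$$
In particular, $\rho(L_k)\le\Psi(C\pi^k)$ for every systemic measure with a Schur-convex companion.

*Proof.* Consider $L^w=wI-w^2(L+wI)^{-1}$. Its rows sum to zero and its off-diagonal entries are negative, so $L^w\in\mathfrak L_n$. Moreover, $\mu_j(L^w)=\mu_j+1/w$. The numbers of Definition 1 for $L^w$ with offset $0$ are therefore at most those for $L$ with offset $n/w$.

Order the nodes by applying Theorem 1 to $L^w$. Fix $k$, and put $S=S_k$, $U=\mathcal V\setminus S$ and $Y=((L^w)_{UU})^{-1}$. By (3),
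$$\|Y\|\le C_1t_k,\qquad\operatorname{Tr}Y\le C_1T_k.$$
Let $D_S$ be the diagonal indicator matrix of $S$, and let $X=(L+wD_S)^{-1}$. The Woodbury identity gives $X_{UU}=Y-I/w$. The Schur complement of $X^{-1}$ onto $S$ is at least $wI$, so $X_{SS}\preceq I/w$. Since $X$ is positive definite,
$$\|X\|\le\|X_{UU}\|+\|X_{SS}\|\le C_1t_k,\qquad\operatorname{Tr}X\le C_1T_k+n/w\le CT_k.$$

On $\mathbb 1^\perp$, the map $f\mapsto g=f-f_{v_0}\mathbb 1$ satisfies $\|g\|\ge\|f\|$ and $g^{\rm T}X^{-1}g=f^{\rm T}L_kf$. By the Courant–Fischer theorem, $\mu_j(L_k)$ is at most the $j$th largest eigenvalue of $X$. Hence
$$\mu_1(L_k)\le Ct_k,\qquad\sum_j\mu_j(L_k)\le CT_k.\tag{11}$$
Together with $\mu_j(L_k)\le\mu_j$, this proves (9).

The sequence is nested, so (2) gives $\mu_j(L_k)\le\mu_1(L_{k+j-1})$. This and (11) prove (10). ∎

The ordering does not depend on the measure or the budget. Because (10) bounds individual eigenvalues, it applies to every systemic measure. With heavy links, the same sequence also handles the last two rows of Table I.

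**Theorem 3.** Let $w\ge n\lambda_n$. For all $1\le k\le n-2$ and every systemic measure with a Schur-concave companion, the sequence of Theorem 2 satisfies
$$\Phi(\lambda_{k+2},\dots,\lambda_n,3w,\dots,3w)\le r_k^*(L)\le\rho(L_k)\le\Phi\Big(\frac{\lambda_{k+2}}{2C},\dots,\frac{\lambda_n}{2C},w,\dots,w\Big).$$

*Proof.* After any $k$ links are added, the $k$ largest eigenvalues sum to at most $k\lambda_n+2kw\le3kw$. Replacing them by their mean does not increase $\Phi$. Bounding the other eigenvalues by (2) gives the first inequality.

For the last inequality, note that $n/w\le\mu_{n-1}$. By (2) and (11), for $0\le i\le n-2-k$,
$$\sum_{j>i}\mu_j(L_k)\le\sum_j\mu_j(L_{k+i})\le2C\sum_{j>k+i}\mu_j.$$
For $j\ge n-k$, we have $\mu_j(L_k)\le\mu_1(L_{n-1})\le1/w$, since $L_{n-1}$ contains a spanning star of weight $w$. Thus, for every $\ell$, the sum of the $\ell$ smallest entries of $\mu(L_k)$ is at most that of $(2C\mu_{k+1},\dots,2C\mu_{n-1},1/w,\dots,1/w)$. Schur-concavity gives the result. ∎

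**Remark 1.** For a single prescribed budget, (9) can be achieved with $C=7$, by replacing Lemma 3 with the barrier method of [21]. Let $B\succ0$ have order at least two and $\operatorname{Tr}B^{-1}\le q$. Then $Y=(B-I/q)^{-1}\succ0$, and Cauchy–Schwarz gives
$$(\operatorname{Tr}Y)^2\le q\operatorname{Tr}(BY^2)=q\operatorname{Tr}Y+\operatorname{Tr}Y^2.$$
Deleting index $v$ from $B-I/q$ lowers the trace of the inverse by $(Y^2)_{vv}/Y_{vv}$. For some $v$, this is at least $\operatorname{Tr}Y^2/\operatorname{Tr}Y$, so the trace is again at most $q$. After $m-1$ repetitions, the remaining submatrix of $B$ is at least $(m/q)I$. Apply this to $L^w$, grounded at the set $S$ from the proof of Lemma 4. The proof of (11) then holds with $6$ in place of $C_1$.

## VII. Fundamental Limits on Spectral Guarantees

The next lemma bounds the cost of forcing a test vector to vanish at the endpoints of the new links.

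**Lemma 5.** Let $L$ be a connected Laplacian, $\theta>0$, $\mathcal G=(L+\theta I)^{-1}$ and $S\subseteq\mathcal V$. There is a linear map $f\mapsto u$ such that $u=f$ on $S$ and
$$u^{\rm T}(L+\theta I)u\le f^{\rm T}Lf+\sum_{s\in S}f_s^2/\mathcal G_{ss}.$$

*Proof.* If $S$ is empty, take $u=0$. Otherwise, let $Y=(\mathcal G_{SS})^{-1}$ and $u=\mathcal G_{\mathcal VS}Yf_S$. Then $u=f$ on $S$, and the left side equals $f_S^{\rm T}Yf_S$.

The matrix $Y$ is the Schur complement of $L+\theta I$ onto $S$. Hence $Y=L'+\operatorname{diag}(\kappa)$, where $L'$ is a Laplacian and $\kappa=Y\mathbb 1\ge0$. With $U=\mathcal V\setminus S$, the entries of $(L_{UU}+\theta I)^{-1}$ decrease in $\theta$. The weights of $L'$ are thus at most those of the Kron reduction of $L$, so $f_S^{\rm T}L'f_S\le f^{\rm T}Lf$. Finally, $\mathcal G_{SS}\kappa=\mathbb 1$ and $\mathcal G$ is entrywise nonnegative, so $\kappa_s\le1/\mathcal G_{ss}$. ∎

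### A. Networks with a Prescribed Spectrum

**Theorem 4.** Let $0<\lambda_2\le\dots\le\lambda_n$, $w>0$ and $1\le k\le n-2$ be given. Suppose that
$$k\le n/2\qquad\text{or}\qquad n/w\le\sum_{j>k}\mu_j.\tag{12}$$
Then some $L\in\mathfrak L_n$ has exactly these nonzero eigenvalues and satisfies
$$2^{-17}\pi^k\prec_w\mu(L+\hat L)$$
for every choice $\hat L$ of $k$ links of weight $w$.

*Proof.* Write $t=t_k$, $T=T_k$, $\tilde\mu=\mu(L+\hat L)$ and $P_\ell=\sum_{j\le\ell}\pi_j^k$. Set
$$m=\lceil T/t\rceil,\qquad z=\max\{0,k-3m\},\qquad N=n-z,\qquad\theta=2^{14}/t.$$
Then $T\le mt\le2T$ and $P_\ell\le t\min\{\ell,m\}$. By (6), fewer than $2m$ indices $j\le k$ have $\mu_j\le t/2$. Hence
$$\mu_{z+m}>t/2\qquad\text{if }z>0.\tag{13}$$

*The network.* Split $z$ single nodes off $\mathcal V$, one at a time. Call their set $Z$, and call the other $N$ nodes the core. Split the core recursively into parts whose sizes differ by at most one, until single nodes remain. Number the $n-1$ splits with the first $z$ in order, followed by the core splits in order of depth.

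Let $B_i$ be the set divided by split $i$. Let $\phi_i$ be a unit vector that is supported on $B_i$, is constant on each of its two parts, and sums to zero. These vectors form an orthonormal basis of $\mathbb 1^\perp$. Therefore
$$L=\sum_i\mu_i^{-1}\phi_i\phi_i^{\rm T}$$
has the prescribed spectrum.

The sum of $\phi_j\phi_j^{\rm T}$ over the splits with $B_j\subseteq B_i$ is the centering matrix of $B_i$, which is a complete-graph Laplacian. Thus $L$ is a combination of these Laplacians. The coefficient of $B_i$ is $\mu_i^{-1}$ minus the value of its parent split, which is nonnegative. The coefficient of $B_1=\mathcal V$ is $\mu_1^{-1}>0$. Hence $L\in\mathfrak L_n$. In the same way, the splits within any block $B$ define a connected Laplacian $L_B\preceq L$ on $B$.

*The resolvent in the core.* Put $g_i=(\mu_{z+i}^{-1}+\theta)^{-1}$ for $1\le i<N$, and $g_i=0$ for $i\ge N$. Let $D=\lfloor\log_2N\rfloor$. For $0\le d\le D$, there are $2^d$ blocks at depth $d$ in the core, each of size between $N/2^{d+1}$ and $2N/2^d$.

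For $d<D$, a core node $v$ belongs to a split $i\le z+2^{d+1}-1$ of depth $d$. The two parts have sizes within a factor two, so $\phi_i(v)^2\ge1/(2|B_i|)\ge2^d/(4N)$. Since the $g_i$ are nonincreasing,
$$\big((L+\theta I)^{-1}\big)_{vv}\ge\frac1{4N}\sum_{d<D}2^dg_{2^{d+1}-1}\ge\frac1{8N}\sum_ig_i.\tag{14}$$

*Two regimes.* Suppose the terms $\mu_j>1/\theta$ with $j>k$ sum to at least $T/4$. Then (2) gives $\sum_{j\le\ell}\tilde\mu_j\ge\min\{\ell/\theta,T/4\}\ge2^{-14}P_\ell$, and we are done. Otherwise, one of the following holds.

(a) We have $n/w>T/2$. Then (12) forces $k\le n/2$, so $N\ge n/2$ and $w\le4N/T$.

(b) The terms $\mu_j\le1/\theta$ with $j>k$ sum to at least $T/4$. Then $\sum g_i\ge T/8$, and the entry in (14) is at least $T/(64N)$.

*Accounting for the links.* Consider the graph on $\mathcal V$ formed by the new links. Let $p$ be the number of its components that lie inside $Z$, counting isolated nodes.

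If $p>m$, their indicators span a space of dimension at least $m+1$. On this space, $\hat L$ vanishes and $f^{\rm T}Lf\le\|f\|^2/\mu_z$. By (13), $\tilde\mu_m\ge t/2$, which suffices. We may therefore assume $p\le m$.

Choose a spanning tree in each of these $p$ components. Attach every other node of $Z$ to one core node by a breadth-first search along new links, started from all core nodes at once. The resulting forest has $z-p$ links, so $k-z+p\le4m$ links remain. For each remaining link outside the $p$ components, charge each endpoint to the core node of its tree. Let $a_v$ count the charges at $v$. Then $\sum a_v\le8m$, and every $f$ that is constant on each tree satisfies
$$f^{\rm T}\hat Lf\le2w\sum_va_vf_v^2.\tag{15}$$

*Test vectors.* Fix $1\le d\le D$. Call a block $B$ of depth $d$ good if $\sum_{v\in B}a_v\le32m/2^d$. More than three quarters of the blocks are good, and each good block satisfies
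$$\sum_{v\in B}a_v\le\frac{128\,T|B|}{tN}.$$
We claim that each good block supports a vector $f_B\ne0$ with
$$f_B^{\rm T}L_Bf_B+2w\sum_va_vf_B(v)^2\le\theta\|f_B\|^2.\tag{16}$$
In regime (a), take $f_B=\mathbb 1_B$. The left side is then at most $2^{10}|B|/t$.

In regime (b), apply Lemma 5 to $L_B$, the vector $\mathbb 1_B$, and the charged nodes of $B$. Since $L_B\preceq L$, the bound (14) also holds for $L_B$. The vector $f_B=\mathbb 1_B-u$ vanishes at the charged nodes, and
$$f_B^{\rm T}L_Bf_B+\theta\|u\|^2\le\frac{2^{13}|B|}t=\frac\theta2\|f_B+u\|^2\le\theta\|f_B\|^2+\theta\|u\|^2.$$
This proves (16). It also gives $\|u\|^2\le|B|/2$, so $f_B\ne0$.

Extend the combinations of these vectors to be constant on the trees, and zero on the $p$ components. They form a space of dimension at least $2^{d-1}+1$. The splits above the depth-$d$ blocks contribute at most $\mu_{z+2^d-1}^{-1}I$ to $L$. With (15) and (16), this gives
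$$\tilde\mu_{2^{d-1}}\ge g_{2^d-1}.$$

*Conclusion.* If $4j-3<N$, take the least $d$ with $2^{d-1}\ge j$. Then $2^d\le4j-2\le N$, so $\tilde\mu_j\ge g_{4j-3}$. Consequently,
$$\sum_{j\le\ell}\tilde\mu_j\ge\frac14\sum_{i\le\ell}g_i.$$
If $z=0$, then $g_i\ge\min\{\mu_i,t\}/(2^{14}+1)$ for all $i$. If $z>0$, then (13) gives $g_i\ge t/(2^{14}+2)$ for $i\le m$. In both cases, the right side is at least $2^{-17}P_\ell$. ∎

**Theorem 5.** For every spectrum, every $w>0$, every $1\le k\le n-2$ satisfying (12), and every systemic measure with a Schur-convex companion,
$$\Psi(2^{-17}\pi^k)\le R_k\le\Psi(7\pi^k).$$
On each network, one sequence of links achieves the upper bound, with $C$ in place of $7$, for all these budgets and measures at once.

*Proof.* Apply $\Psi$ to the weak majorizations of Theorem 4, Remark 1 and Theorem 2. ∎

### B. Networks Whose Nodes Are Alike

A network is *walk-regular* if every spectral projector of $L$ has a constant diagonal. All vertex-transitive networks are walk-regular.

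**Theorem 6.** Let $L\in\mathfrak L_n$ be walk-regular, and let $1\le k\le(n-2)/256$. Every choice $\hat L$ of $k$ links of weight $w$ satisfies
$$\tfrac1{48}\pi^{256k}\prec_w\mu(L+\hat L).$$

*Proof.* Put $t=t_{256k}$. Fix $1\le i\le n/2$ and let $\theta=\max\{1/t,8\lambda_{2i}\}$. Let $a_v$ count the new links at $v$, and put $q(f)=\sum a_vf_v^2$.

The eigenspaces with eigenvalue at most $\lambda_{2i}$ span a space of dimension $J\ge2i$. By walk-regularity, $q$ has trace $2kJ/n$ on that space. Hence there is a subspace of dimension greater than $3J/4$, and so at least $i+1$, on which
$$q(f)\le\frac{8k}n\|f\|^2,\qquad f^{\rm T}Lf\le\frac\theta8\|f\|^2.$$

If $n/w\ge128kt$, then $f^{\rm T}\hat Lf\le2wq(f)\le\theta\|f\|^2/8$ on this subspace.

Otherwise, (6) gives $\sum_j\min\{\mu_j,t\}\ge128kt$. For $\mathcal G=(L+\theta I)^{-1}$, it follows that
$$\theta\,\mathcal G_{vv}\ge\frac1{2n}\sum_j\min\{1,\mu_j/t\}\ge\frac{64k}n.$$
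Apply Lemma 5 at the endpoints of the new links. It gives $u^{\rm T}Lu+\theta\|u\|^2\le\theta\|f\|^2/4$. The vector $f'=f-u$ then satisfies
$$\hat Lf'=0,\qquad\|f'\|\ge\tfrac12\|f\|,\qquad f'^{\rm T}Lf'\le\tfrac34\theta\|f\|^2\le3\theta\|f'\|^2.$$

In both cases, $\mu_i(L+\hat L)\ge1/(3\theta)\ge\min\{\mu_{2i-1},t\}/24$. Summing over $i\le\ell$ gives at least $\frac1{48}\sum_{j\le\ell}\min\{\mu_j,t\}$. ∎

## VIII. Examples

**Example 1.** Let $n\ge4$, $\lambda_2=1/n$, $\lambda_3=\dots=\lambda_n=1$ and $w\ge1$. The limit (1) allows algebraic connectivity $1$ after a single link. For $1\le k\le n/2$, however, $t_k=\Theta(n/k)$. By Theorem 5, the connectivity that this spectrum guarantees is $\Theta(k/n)$.

**Example 2.** Consider the $d$-dimensional torus with equal sides and unit weights. Let $w\ge1$ and $1\le k\le n/512$. Here $\mu_j=\Theta((n/j)^{2/d})$, with constants depending on $d$. The inequalities $T_k/(k+1)\le t_k\le2T_{\lfloor k/2\rfloor}/k$ determine the order of $t_k$ and show that $t_{256k}=\Theta(t_k)$. Theorems 2 and 6 give the following orders of magnitude.

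| Dimension | Limit (1) on $\lambda_2$ | Best achievable $\lambda_2$ |
|---|---|---|
| $1$ | $k^2/n^2$ | $k^2/n^2$ |
| $2$ | $k/n$ | $\max\{1/n,\ k/(n\log(n/k))\}$ |
| $d\ge3$ | $(k/n)^{2/d}$ | $\max\{n^{-2/d},\ k/n\}$ |

In three dimensions, (1) allows $n^{1/3}$ links to speed up consensus by a factor of order $n^{2/9}$. The actual gain is bounded, whatever their weight.

**Example 3.** Consider an unweighted network of average degree $\bar d$, with $w=1$ and $k\le n-2$. The optimal value of $\zeta_1$ is at least $\sum_{j>k}\mu_j$, by (2). It is also at least $(n-1)^2/(\bar dn+2k)$, by the inequality between arithmetic and harmonic means. By (11), one link sequence is within a factor $O(\bar d)$ of the optimal squared $\mathcal H_2$-norm at every budget.

## IX. Discussion and Conclusion

For Schur-convex companions and $k\le n/2$, the profile $\pi^k$ determines the best spectral guarantee up to universal scaling constants. One fixed sequence of links attains it. The following questions remain.

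*Size of the constants:* Our value of $C$ is about $2\times10^{17}$, so the simultaneous guarantee is a statement about scaling. For a numerical guarantee, the constant $7$ for a single budget is the relevant one. We do not know the best constants.

*Individual networks:* A particular network can admit a much better design than the worst network with its spectrum. We claim near-optimality on the given network only in the settings of Theorems 3 and 6 and Examples 2 and 3.

*Restricted candidates:* Our sequence needs free placement of links and concentrates them at one hub. Restricted candidate sets and degree constraints are not covered.

## Appendix: The Companions in Table I

The companions of $\zeta_q$ and of the Hankel norm are symmetric norms. The companion of the $\mathcal H_p$-norm is an increasing function of the $\ell_{p-1}$-norm. The summand of the $\gamma$-entropy has a power series in $\mu$ with nonnegative coefficients on $[0,\gamma]$ and is infinite beyond $\gamma$, so it is convex. These four companions are therefore Schur-convex.

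The function $\mu(1-e^{-2\tau/\mu})$ is the perspective of a concave function, and $\log\mu$ is concave. The last two companions are therefore Schur-concave.
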